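# Stability diagrams of synchronization in networks with distance-dependent plasticity: a maximum principle and its converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stability of synchrony in adaptively coupled phase oscillators as a function of the phase lag $\alpha\in(-\pi/2,\pi/2)$ and the adaptation rate $\epsilon>0$. If all links adapt at the same rate, a closed curve of stable parameters encloses only stable parameters, however heterogeneous the plasticity rules are. We prove a converse for the distance-dependent rule of Berner and Yanchuk, on rings with nonnegative directed connectivity of arbitrary size and strength. Such a network can be stable on a compact set $S$ and unstable on a compact set $U$ if and only if $U$ avoids $S$, the line $\alpha=0$, and the regions that these enclose. The network can be chosen so that the master stability equation predicts stability on both sets. No criterion built from adaptive blocks of bounded size is correct for all these networks. With two different adaptation rates in any fixed ratio, the restriction on enclosed regions disappears.

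**Keywords:** adaptive networks, distance-dependent plasticity, synchronization, master stability function, maximum principle, polynomial approximation

## 1 Introduction

In many dynamical networks, the links change in response to the activity of the nodes [1]. Neuronal networks are a standard example, and experiments show that the plasticity rule of a synapse depends on its location [2]. A basic question about such a network is for which parameters it supports stable synchronization.

The master stability function [3] answers this question by splitting the linearized dynamics into small independent blocks. Its extension to adaptive networks with a common rule revealed stability islands in the complex plane of Laplacian eigenvalues [4]. Berner and Yanchuk [5] allowed a different rule on each link. They reduced the problem to two Laplacian matrices and derived one quadratic equation per mode. These equations are exact if the two matrices commute, and they were proposed as an approximation for slow adaptation otherwise.

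Beyond the commuting case, there are sufficient conditions for stability in terms of gains and phases [6, 7]. Simultaneous block diagonalization gives exact reductions [8], although these can be modest [9]. For static networks, suitable node dynamics produce any number of stability intervals in one parameter [10]. To our knowledge, no earlier work determines which stability diagrams an adaptive network can have.

This work answers that question on compact subsets of the plane of phase lag and adaptation rate. For a common adaptation rate, we prove a maximum principle that needs no commutativity. We then show that it is the only restriction, apart from the absence of instability at zero phase lag. The examples use the plasticity rule of [5] unchanged. Only the number of nodes and the nonnegative directed connectivity are chosen. As a consequence, a correct master stability criterion needs adaptive blocks of unbounded size, even if it is only asked to decide between stability and instability.

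The maximum principle is related to the edge theorem for polynomials that depend affinely on real parameters [11], and to the subharmonicity of the spectral radius in a complex parameter [12]. Our characteristic polynomial is of neither type, and general real two-parameter families can have enclosed instabilities [13]. The converse uses two familiar ideas: the approximation of holomorphic feedback laws by finite-dimensional ones (see, e.g., [14]), and the lifting of a quotient network [15].

Section 2 introduces the model, and section 3 proves the maximum principle. In section 4 we construct the networks and obtain the characterization, Theorem 6. Section 5 gives the lower bound for master stability criteria, and section 6 concludes.

## 2 Model

We consider $N$ phase oscillators with adaptive weights,

$$
\dot\phi_i=\omega-\frac1N\sum_{j}a_{ij}\kappa_{ij}\sin(\phi_i-\phi_j+\alpha),\qquad
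\dot\kappa_{ij}=-r_i\epsilon\,\big(\kappa_{ij}+h_{ij}(\phi_i-\phi_j)\big). \tag{1}
$$

Here $a_{ij}\ge0$, and the plasticity functions $h_{ij}$ are smooth and $2\pi$-periodic. The network has *one rate* if all $r_i=1$, which is the model of [5]. It has *two rates* if $r_i\in\{1,r\}$, where $r>0$, $r\neq1$ is fixed throughout. The normalization $a_{ij}\le1$ of [5] can be restored by a change of the time unit, which divides all $a_{ij}$ and $\epsilon$ by the same constant.

Define the *weight* and the *slope* of the link $j\to i$ by

$$
u_{ij}=-a_{ij}h_{ij}(0)/N,\qquad v_{ij}=-a_{ij}h_{ij}'(0)/N .
$$

We always assume that $\sum_j u_{ij}$ does not depend on $i$. Then (1) has a synchronous state with equal phases and $\kappa_{ij}=-h_{ij}(0)$.

A *ring network* has even $N$ and the distance-dependent rule of [5],

$$
h_{ij}(\phi)=-\sin(\phi+2\pi d_{ij}/N),\qquad d_{ij}=\min(|i-j|,N-|i-j|). \tag{2}
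$$

Its connectivity $(a_{ij})$ need not be symmetric or circulant. A link of length $0<d<N/2$ can be given any weight $u\ge0$, and its slope is then

$$
v=u\cot(2\pi d/N). \tag{3}
$$

We use the coordinates

$$
x=(\gamma,\rho)=(\tan\alpha,\ \epsilon/\cos\alpha).
$$

They identify the parameter range $|\alpha|<\pi/2$, $\epsilon>0$ with $P=\mathbb R\times(0,\infty)$. Let $Z\subset P$ be the line $\gamma=0$.

The Jacobian at the synchronous state is constant and has a zero eigenvalue from the phase-shift symmetry. We call the network *stable* at $x$ if this eigenvalue is simple and all others have negative real part. We call it *unstable* at $x$ if some eigenvalue has positive real part.

## 3 Maximum principle

In this section, we derive the restriction that all networks with one rate obey. Define Laplacians by

$$
(\mathcal A\xi)_i=\sum_ju_{ij}(\xi_i-\xi_j),\qquad(\mathcal B\xi)_i=\sum_jv_{ij}(\xi_i-\xi_j).
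$$

These are $L^h/N$ and $L^{\mathrm Dh}/N$ in the notation of [5]. The variations $\xi_i$ of the phases and $\chi_{ij}$ of the $\kappa_{ij}$ satisfy

$$
\dot\xi_i=-\cos\alpha\,(\mathcal A\xi)_i-\frac{\sin\alpha}N\sum_ja_{ij}\chi_{ij},\qquad
\dot\chi_{ij}=-r_i\epsilon\big(\chi_{ij}+h_{ij}'(0)(\xi_i-\xi_j)\big).
$$

Write an eigenvalue as $z\cos\alpha$ and eliminate $\chi$ by a Schur complement. The eigenvalues with $\operatorname{Re}z\ge0$ are then given, with multiplicity, by

$$
\det(z+\mathcal A+W\mathcal B)=0. \tag{4}
$$

Here $W$ is diagonal. Its $i$th entry is $w_1$ if $r_i=1$ and $w_2$ if $r_i=r$, where

$$
w_1(z;x)=\frac{\gamma\rho}{z+\rho},\qquad w_2(z;x)=\frac{\gamma r\rho}{z+r\rho}.
$$

It is convenient to allow arbitrary matrices in (4). A *block of size $n$* consists of complex $n\times n$ matrices $A,B$, independent of $x$, and a matrix $R=\operatorname{diag}(r_i)$. The zeros of $\det(z+A+WB)$ in $\operatorname{Re}z\ge0$ are the eigenvalues in that half-plane of

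$$
T(x)=\begin{pmatrix}-A&-\gamma I\\ \rho RB&-\rho R\end{pmatrix}.
$$

Let $\Lambda(x)$ be the largest real part of an eigenvalue of $T(x)$. The block is *stable* where $\Lambda<0$ and *unstable* where $\Lambda>0$. By continuity, either property on a compact set persists under small changes of $A$ and $B$.

Both Laplacians annihilate $\mathbf 1=(1,\dots,1)^T$. Hence a network with one rate has the same stability as the block of size $N-1$ that $\mathcal A,\mathcal B$ induce on $\mathbb C^N/\mathbb C\mathbf 1$. This is the reduction of [5, Proposition 1], with the trivial mode removed.

**Proposition 1.** *Consider a block with one rate and a nonempty open set $\Omega$ with compact closure in $P$. If $\max_{\overline\Omega}\Lambda\ge0$, then this maximum is attained on $\partial\Omega$.*

*Proof.* Suppose the maximum is attained at $x_0=(\gamma_0,\rho_0)\in\Omega$ by the eigenvalue $z_0$. Put $f(z,w)=\det(z+A+wB)$ and $w_0=w_1(z_0;x_0)$, so that $f(z_0,w_0)=0$.

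If $f(z_0,\cdot)$ vanishes identically, then $z_0$ is an eigenvalue at every $x$, and we are done.

If $z_0$ is real or $\gamma_0=0$, then $\gamma=w_0(1+z_0/\rho)$, $\rho>0$, defines a real curve through $x_0$. Along it $w_1(z_0;x)=w_0$, so $z_0$ remains an eigenvalue. The curve is unbounded and therefore meets $\partial\Omega$.

In the remaining case, $z_0$ is not real and $w_0\neq0$ is an isolated zero of $f(z_0,\cdot)$. Let $z=z_0+t$ with small $t>0$. By Rouché's theorem, $f(z,\cdot)$ has a zero $w$ that tends to $w_0$ as $t\to0$. Since $z$ is not real, there are unique real numbers $X,Y$ with

$$
1/w=X+zY .
$$

They tend to $1/\gamma_0$ and $1/(\gamma_0\rho_0)$. For small $t$, the point $x=(1/X,\,X/Y)$ thus lies in $\Omega$, and $w_1(z;x)=w$. This gives $\Lambda(x)\ge\operatorname{Re}z_0+t$, a contradiction. ∎

In particular, the interior of a stable Jordan curve is stable, so every component of the stable set is simply connected.

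A second restriction holds if all $u_{ij}\ge0$, as in every ring network. On $Z$ we have $W=0$, and Gershgorin's theorem places the spectrum of $\mathcal A$ in the closed right half-plane. Hence no point of $Z$ is unstable, with one rate or with two.

For a compact set $S\subset P$, define its *hull* $\widehat S$ as the union of $S$, $Z$, and all components of $P\setminus(S\cup Z)$ that have compact closure in $P$. The boundary of such a component lies in $S\cup Z$. By Proposition 1, **a network with one rate and nonnegative weights that is stable on $S$ is not unstable at any point of $\widehat S$.**

## 4 Stability diagrams of networks with distance-dependent plasticity

We now show that there are no further restrictions. We first separate stable from unstable parameters by a polynomial, then turn the polynomial into a block, and finally realize the block on a ring.

Fix a rectangle $\mathcal R=[-\Gamma,\Gamma]\times[\rho_-,\rho_+]\subset P$ that contains all compact sets under consideration, and a number $\mu_*\ge1$. Let $D_+$ and $D_-$ be the closed discs with diameters $[0,\Gamma]$ and $[-\Gamma,0]$, and let $D=D_+\cup D_-$. For $\operatorname{Re}z\ge0$ we have $|\rho/(z+\rho)-\frac12|\le\frac12$. Therefore

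$$
\mathbf w(z;x):=(w_1,w_2)\in D^2\qquad\text{for }\operatorname{Re}z\ge0,\ x\in\mathcal R. \tag{5}
$$

In particular $\|W\|\le\Gamma$ there. Define $V(w)=\pm w$ on $D_\pm$. Then $\operatorname{Re}V\ge0$ and $V(w)^2=w^2$.

### 4.1 Separation of parameters by polynomials

We use Mergelyan's theorem [16, Theorem 20.5]: on a compact subset of $\mathbb C$ with connected complement, every continuous function that is holomorphic in the interior is a uniform limit of polynomials.

**Lemma 2.** *Let $F$ be continuous on $D$ and holomorphic in its interior, with $F(0)=0$. Then $F$ is a uniform limit on $D$ of polynomials divisible by $w^2$.*

*Proof.* For $t>0$ and $w\in D\setminus\{0\}$,

$$
\Big|\frac V{V+t}\Big|\le1,\qquad\Big|\frac V{V+t}-1\Big|\le\frac t{|w|}. \tag{6}
$$

Since $F(0)=0$, it follows that $w^2F/(V+t)^2\to F$ uniformly as $t\to0$. The complement of $D$ is connected, so Mergelyan's theorem applies to $F/(V+t)^2$. ∎

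**Proposition 3.** *Let $S\subset\mathcal R$ be compact and $y\in\mathcal R\setminus(S\cup Z)$. There is a complex polynomial $p=-1+w_1^2\,\tilde p(w_1,w_2)$ with*

$$
\operatorname{Re}p(\mathbf w(\mathrm i;x))\le-\tfrac12\quad(x\in S),\qquad
\operatorname{Re}p(\mathbf w(\mathrm i;y))\ge\tfrac12 .
$$

*If $y\notin\widehat S$, then $p$ can be chosen independent of $w_2$.*

*Proof.* Write $\Phi_j(x)=w_j(\mathrm i;x)$.

Suppose first that $y\notin\widehat S$. The map $\Phi_1$ vanishes on $Z$. Off $Z$ it is nonzero and injective, because $1/\Phi_1=1/\gamma+\mathrm i/(\gamma\rho)$. The component of $y$ in $P\setminus(S\cup Z)$ is not contained in $\mathcal R$. So a path in this component leads from $y$ out of $\mathcal R$. It can be continued outside $\mathcal R\cup Z$ with $|\gamma|=\rho\to\infty$. Its image under $\Phi_1$ avoids $\Phi_1(S)$ and tends to infinity.

Let $\Sigma$ be the union of $\Phi_1(S)$ and the bounded components of its complement. We have shown that $\Phi_1(y)\notin\Sigma$. The set $\Sigma\cup\{\Phi_1(y)\}$ has connected complement. It suffices to take a polynomial $\tilde p(w_1)$ that is close to $0$ on $\Sigma$ and close to $2/\Phi_1(y)^2$ at $\Phi_1(y)$.

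For the general case, let $\mathcal I$ be the uniform closure on $\mathcal R$ of the functions $\Phi_1^2\,\tilde p(\Phi_1,\Phi_2)$. We have $\Phi_2=\vartheta\Phi_1$ with

$$
\vartheta(\rho)=\frac{r(\mathrm i+\rho)}{\mathrm i+r\rho}.
$$

For $k\ge2$, $j\ge0$ and $t>0$, Lemma 2 shows that $\mathcal I$ contains

$$
\Phi_2^{\,j}\,\frac{\Phi_1^{k+j}}{(V(\Phi_1)+t)^{2j}}
=\vartheta^j\Phi_1^k\Big(\frac{V(\Phi_1)}{V(\Phi_1)+t}\Big)^{2j}.
$$

Letting $t\to0$ and using (6), we get $\vartheta^j\Phi_1^k\in\mathcal I$.

Since $r\ne1$, the Möbius map $\vartheta$ sends $[\rho_-,\rho_+]$ homeomorphically onto an arc. By Mergelyan's theorem, polynomials in $\vartheta$ are dense in $C[\rho_-,\rho_+]$. Moreover, $\Phi_1^k$ equals $\gamma^k$ times a nonvanishing function of $\rho$. Thus $\mathcal I$ contains $\gamma^kc(\rho)$ for all $k\ge2$ and all continuous $c$. By the Weierstrass theorem it contains $\gamma^2F$ for every $F\in C(\mathcal R)$. Choose $F$ so that $\gamma^2F$ vanishes on $S$ and equals $2$ at $y$, and approximate within $\frac12$. ∎

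### 4.2 Blocks with a prescribed instability

The next step produces an eigenvalue close to $\mathrm i+\delta p$ for a small $\delta>0$. The block must have no other source of instability, although the spectrum of $-A$ is real and far from $\mathrm i$.

**Proposition 4.** *Let $S,y,p$ be as in Proposition 3. There is a real block that is stable on $S$ and unstable at $y$, in which $A$ is diagonal with entries greater than $\mu_*$ and $B$ has zero diagonal. It has one rate if $p$ is independent of $w_2$.*

*Proof.* *Step 1: a scalar equation.* Below, functions of $\mathbf w$ are evaluated at $\mathbf w(z;x)$. Choose $\theta\in(0,1)$ so that the half-disc $H=\{|z-\mathrm i|\le\theta,\ \operatorname{Re}z\ge0\}$ satisfies

$$
\operatorname{Re}p\le-\tfrac13\ \text{ on }H\times S,\qquad
\operatorname{Re}p\ge\tfrac13\ \text{ on }H\times\{y\}. \tag{7}
$$

Choose $\sigma>0$ so that $\operatorname{Re}p\le-\frac13$ whenever $\mathbf w\in D^2$ and $|w_1|\le\sigma$. Put $\delta=\theta/(1+\max_{D^2}|p|)$ and

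$$
\psi(w)=(\mu_*+\mathrm i)\,(1+kV(w))^{-1/2},
$$

using the principal square root. Both factors have argument in $[-\pi/4,\pi/4]$, so $\operatorname{Re}\psi\ge0$ on $D$. Take $k>0$ so large that $|\psi(w)|\le\delta/10$ for $|w|\ge\sigma$. Define

$$
q^*=\mathrm i+\delta p-\psi(w_1)=-(\mu_*+\delta)+\delta w_1^2\tilde p+\big(\psi(0)-\psi(w_1)\big).
$$

By Lemma 2, there is a polynomial

$$
q=-(\mu_*+\delta)+\sum_{j\ge2,\ l\ge0}c_{jl}w_1^jw_2^l
$$

with $|q-q^*|\le\delta/20$ on $D^2$. It is independent of $w_2$ if $p$ is. For $b>\mu_*$, put

$$
G(z;x)=-(\mu_*+\delta)+\sum_{j,l}c_{jl}w_1^jw_2^l\Big(\frac b{z+b}\Big)^{j+l-1}.
$$

By (5), there is $C\ge2$, independent of $b$, with $|G|\le C$ for $\operatorname{Re}z\ge0$ and $x\in\mathcal R$. Fix $b$ so large that

$$
|G-q^*|\le\delta/10\qquad\text{for }\operatorname{Re}z\ge0,\ |z|\le C,\ x\in\mathcal R. \tag{8}
$$

In this range, $\operatorname{Re}p>-\frac13$ implies $|w_1|>\sigma$, and hence

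$$
|G-\mathrm i-\delta p|\le\delta/5,\qquad|G-\mathrm i|\le\theta. \tag{9}
$$

*Step 2: its roots.* Suppose that $x\in S$ and $z=G(z;x)$ with $\operatorname{Re}z\ge0$. Then $|z|\le C$. From (8) and $\operatorname{Re}\psi\ge0$ we obtain

$$
0\le\operatorname{Re}z\le\delta\operatorname{Re}p+\delta/10 .
$$

So $\operatorname{Re}p>-\frac13$, and (9) gives $z\in H$. This contradicts (7).

For $x=y$ and $z\in H$, (7) and (9) give $|G-\mathrm i|\le\theta$ and $\operatorname{Re}G\ge\delta/3-\delta/5>0$. Thus $G(\cdot;y)$ maps $H$ into itself. By Brouwer's theorem it has a fixed point, and this point has positive real part.

*Step 3: the block.* Introduce a variable $\xi_0$. For each term of the sum in $G$, introduce a chain of variables $\xi^{jl}_1,\dots,\xi^{jl}_{j+l-1}$, and write $\xi_0^{jl}=\xi_0$. Consider the equations

$$
(z+\mu_*+\delta)\,\xi_0-w_1\sum_{j,l}c_{jl}\,\xi^{jl}_{j+l-1}=0,\qquad
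(z+b)\,\xi^{jl}_s-b\,w_{(s)}\,\xi^{jl}_{s-1}=0,
$$

where $w_{(s)}=w_1$ for $s<j$ and $w_{(s)}=w_2$ for $s\ge j$. They have the form $(z+A+WB)\xi=0$, where $A$ is diagonal with entries $\mu_*+\delta$ and $b$. Every chain is nonempty because $j\ge2$, so $B$ has zero diagonal.

Eliminating the chains shows that the determinant is $z-G(z;x)$ times a power of $z+b$. By Step 2, this block is stable on $S$ and unstable at $y$.

Finally, replace $A$, $R$, $B$ by

$$
A\oplus A,\qquad R\oplus R,\qquad
\begin{pmatrix}\operatorname{Re}B&-\operatorname{Im}B\\ \operatorname{Im}B&\operatorname{Re}B\end{pmatrix}.
$$

This adds the complex conjugates to the spectrum of $T$ and leaves $\Lambda$ unchanged. ∎

### 4.3 Realization on the ring

By (3), the slope of a link is tied to its weight. We free it by combining a short link with an almost antipodal one, whose slope has the opposite sign.

We also keep track of the quantities used in [5]. If $Q^{-1}\mathcal AQ=\operatorname{diag}(\mu_0,\dots,\mu_{N-1})$, let $\nu_j$ be the diagonal entries of $Q^{-1}\mathcal BQ$. The index $0$ belongs to the trivial mode $\mathbf 1$.

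**Proposition 5.** *Let $S,U\subset\mathcal R$ be compact. Suppose a real block is stable on $S$ and unstable on $U$, its matrix $A$ is diagonal with entries greater than $\mu_*$, and $B$ has zero diagonal. Then some ring network is stable on $S$ and unstable on $U$. It has one rate if the block does. Its matrix $\mathcal A$ is diagonalizable, and for every choice of $Q$,*

$$
\operatorname{Re}\mu_j>\max(\mu_*,\ \Gamma|\nu_j|),\qquad j=1,\dots,N-1. \tag{10}
$$

*Proof.* Let $n$ be the size of the block and $m=n+1$. After a small perturbation, the diagonal entries of $A$ are distinct.

*Step 1: a network with free slopes.* Take nodes $0,\dots,n$, with $r_0=1$ and the other rates given by the block. For distinct $i,j\ge1$, put

$$
\begin{aligned}
u^0_{0j}&=\eta, & u^0_{ij}&=\eta, & u^0_{i0}&=A_{ii}-n\eta,\\
v^0_{0j}&=0, & v^0_{ij}&=-B_{ij}, & v^0_{i0}&=\textstyle\sum_lB_{il},
\end{aligned}\tag{11}
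$$

where $\eta>0$ is so small that all weights are positive. In the coordinates $\xi_i-\xi_0$, the associated Laplacians $\mathcal A^0,\mathcal B^0$ induce $A$ and $B$. Row $0$ of $\mathcal B^0$ vanishes, so with one rate or two,

$$
\det(z+\mathcal A^0+W\mathcal B^0)=z\det(z+A+WB). \tag{12}
$$

The nontrivial pairs $(\mu_j,\nu_j)$ of this network are $(A_{jj},0)$.

*Step 2: the ring.* Let $K$ be a multiple of $8$ and put

$$
N=Km,\qquad \ell=\frac K4+1,\qquad\tau=\tan\frac{2\pi}K,\qquad t_{ij}=\tan\frac{2\pi|i-j|}N .
$$

Then $\ell$ is odd and $4\ell-K=4$, so $\ell$ is coprime to $K$. Fix $K$ so large that $\Gamma\tau<1$ and

$$
u^\pm_{ij}:=\tfrac12\big(u^0_{ij}\pm t_{ij}v^0_{ij}\big)>0\qquad(i\ne j).
$$

Let $e_i=\sum_{j\neq i}u^0_{ij}$ and $M>\max_ie_i$. Label the node at position $km+i$ by $(k,i)$, where $k\in\mathbb Z_K$ and $0\le i\le n$. Give it the rate $r_i$ and the following incoming links. Their slopes follow from (3).

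| source | length | weight | slope |
|---|---|---|---|
| $(k,j)$, $j\ne i$ | $\lvert i-j\rvert$ | $u^+_{ij}$ | $u^+_{ij}/t_{ij}$ |
| $(k+K/2,j)$, $j\ne i$ | $N/2-\lvert i-j\rvert$ | $u^-_{ij}$ | $-u^-_{ij}/t_{ij}$ |
| each of $(k\pm\ell,i)$ | $N/4+m$ | $(M-e_i)/2$ | $-\tau(M-e_i)/2$ |

The weights into every node sum to $M$, so the synchronous state exists. The first two rows have total weight $u^0_{ij}$ and total slope $v^0_{ij}$.

For $s\in\mathbb Z_K$, the vectors $\xi_{(k,i)}=\exp(2\pi\mathrm isk/K)\zeta_i$ form a subspace invariant under $\mathcal A$, $\mathcal B$ and $W$. Put $c_s=1-\cos(2\pi s\ell/K)$. The restrictions of the Laplacians are

$$
\mathcal A_s=c_sMI+E_s,\qquad\mathcal B_s=-\tau c_sMI+F_s, \tag{13}
$$

with $E_s,F_s$ independent of $M$. The diagonal entries of $E_s$ are $(1-c_s)e_i$. Its off-diagonal entries are $-u^0_{ij}$ for even $s$ and $-t_{ij}v^0_{ij}$ for odd $s$.

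For $s=0$ the restrictions are $\mathcal A^0,\mathcal B^0$. The restrictions for $s$ and $-s$ coincide. Since $\ell$ is coprime to $K$, we have $c_s=c_{s'}$ only if $s'=\pm s$. In particular $c_s>0$ for $s\ne0$.

*Step 3: simple spectra.* The discriminant of the characteristic polynomial of $E_s$ is a polynomial in the $u^0_{ij}$. We check that it is not identically zero. For even $s$, take $(u^0_{ij})$ to be a cyclic permutation matrix. For odd $s$, we have $c_s\ne1$, because $s\ell$ is odd while $K/4$ and $K/2$ are even. Widely separated $e_i$ then give disjoint Gershgorin discs.

Hence an arbitrarily small change of the $u^0_{ij}$ gives every $E_s$ simple spectrum. We make such a change. It perturbs $A$ slightly and preserves (12). If it is small enough, it also preserves $u^\pm_{ij}>0$, the stability of the block on $S$, its instability on $U$, and (10) for the nontrivial modes with $s=0$.

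*Step 4: large $M$.* Let $s\ne0$, $\operatorname{Re}z\ge0$ and $x\in\mathcal R$. For large $M$,

$$
\|E_s+W\mathcal B_s\|\le\Gamma\tau c_sM+\|E_s\|+\Gamma\|F_s\|<c_sM\le|z+c_sM| .
$$

So these subspaces contribute no roots to (4). By (12), the ring is stable on $S$ and unstable on $U$.

By (13) and Step 3, each $\mathcal A_s$ has an eigenbasis independent of $M$. For $s\ne0$ the resulting pairs are

$$
\mu=c_sM+O(1),\qquad\nu=-\tau c_sM+O(1).
$$

They satisfy (10) for large $M$, since $\Gamma\tau<1$.

For large $M$, an eigenvalue of $\mathcal A$ is repeated only between the identical restrictions $s$ and $-s$. Its spectral projection $\Pi$ therefore satisfies $\Pi\mathcal B\Pi=\nu\Pi$. Thus the $\nu_j$ do not depend on the choice of $Q$. ∎

### 4.4 Characterization of the stability diagrams

**Theorem 6.** *Let $S,U\subset P$ be compact.*

*(a) A ring network with one rate that is stable on $S$ and unstable on $U$ exists if and only if $U\cap\widehat S=\emptyset$.*

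*(b) For every fixed $r>0$, $r\ne1$, such a ring network with two rates exists if and only if $U\cap(S\cup Z)=\emptyset$.*

*Both conditions remain necessary for arbitrary plasticity functions with $u_{ij}\ge0$. When they hold, the network can be chosen with $\mathcal A$ diagonalizable and satisfying (10), for any prescribed $\mu_*\ge1$ and $\mathcal R\supset S\cup U$.*

*Proof.* Necessity was shown at the end of section 3.

For sufficiency, Propositions 3 and 4 give, for each $y\in U$, a block that is stable on $S$ and unstable at $y$. It has one rate in case (a). It is unstable in a neighborhood of $y$, and finitely many such neighborhoods cover $U$. The direct sum of the corresponding blocks is stable on $S$ and unstable on $U$. If $U$ is empty, take instead $A=\mu_*+1$ and $B=0$. Now apply Proposition 5. ∎

For example, let $S$ consist of finitely many disjoint closed Jordan domains in $\mathcal R\setminus Z$. Let $U$ be $\mathcal R$ with an arbitrarily small open neighborhood of $S\cup Z$ removed. Part (a) gives stability islands of the prescribed shapes and positions, to any accuracy.

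If $S$ is a circle in $P\setminus Z$ and $U$ is its center, no network with one rate will do. By part (b), two rates suffice, however close their ratio is to $1$.

Directed connectivity is needed for these effects. Suppose that $\mathcal A$ and $\mathcal B$ are symmetric, with restrictions $A>0$ and $B$ to $\mathbf 1^\perp$, and that there is one rate. The eigenvalue problem is then that of the damped mechanical system $z^2+z(\rho+A)+\rho(A+\gamma B)$. This system is stable exactly when its stiffness matrix is positive definite, that is, when $A+\gamma B>0$. The stable set is then a strip that does not depend on $\epsilon$.

## 5 Limits of the master stability approach

We now apply the characterization to master stability criteria for networks with one rate. In our coordinates, the master stability equation of [5, Proposition 2] is

$$
(z+\rho)(z+\mu_j)+\gamma\rho\,\nu_j=0,\qquad j=1,\dots,N-1. \tag{14}
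$$

For $\operatorname{Re}z\ge0$ it reads $z+\mu_j+w_1\nu_j=0$. By (5) and (10), it has no such root for $x\in\mathcal R$. For the networks of Theorem 6(a), it therefore predicts stability on all of $\mathcal R$, including $U$. This happens although $\epsilon$ is at most $\rho_+/\mu_*$ times the slowest relaxation rate of the network with frozen weights, and this ratio can be made arbitrarily small.

Equation (14) can also fail for a fixed network as $\epsilon\to0$. Take $\gamma=1$ and

$$
A=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad B=\begin{pmatrix}0&2\\2&0\end{pmatrix}.
$$

This pair is realized on three nodes by (11), with freely chosen plasticity functions and self-links that equalize the row sums. Here $\nu_1=\nu_2=0$, so (14) predicts stability. But $\det(z+A+w_1B)$ equals $-2$ at $z=0$ and is positive for large real $z$. The network is thus unstable for every $\epsilon$. For the slow eigenvalues, the off-diagonal terms neglected in [5] have the same order as the retained ones. The circulant examples of [5] have commuting Laplacians and are not affected.

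One might try to repair (14) by better choices of $\mu_j,\nu_j$, by more equations, or by coupling a few modes at a time. To cover these options, define a *criterion of order $d$* as any finite or infinite family of blocks with one rate and size at most $d$. The family may depend on the network in any way. It declares a point stable if all its blocks are stable there, and unstable if one of them is unstable. Equation (14) has order $1$. A simultaneous block diagonalization of the Laplacians into blocks of size at most $d$ gives a criterion of order $d$.

**Theorem 7.** *For every $d$ there are a compact set $S$, a point $y$, and a ring network with one rate that is stable on $S$ and unstable at $y$, such that no criterion of order $d$ declares all of $S$ stable and $y$ unstable.*

*Proof.* Let $J=2d^2+2$ and $y=(2,2)$. Let $C_j$ be the circle of radius $j/J$ around $y$, for $j=1,\dots,J$. Remove from $C_j$ an open quarter circle, centered at its rightmost point for even $j$ and at its leftmost point for odd $j$. Let $S$ be the union of the remaining arcs. A path through the gaps leads from $y$ to infinity, so $y\notin\widehat S$. Theorem 6(a) provides the network.

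A criterion with the stated verdicts would contain a block of size at most $d$ that is stable on $S$ and unstable at $y$. Let $\Omega$ be the component of $y$ in the open set $\{\Lambda>0\}$ of this block. Since $\Lambda=0$ on $\partial\Omega$, Proposition 1 shows that $\Omega$ does not have compact closure in $P$. So an unstable path leads from $y$ to the outside of $C_J$.

For each $j<J$, part of this path runs through the open annulus from the gap of $C_j$ to the gap of $C_{j+1}$. It must cross the line $\gamma=2$. The crossing point lies on a segment of that line within the annulus, and both ends of this segment belong to $S$. The segment therefore contains two points with $\Lambda=0$. In total, the line contains at least $2(J-1)>4d^2$ such points.

We finish with the standard Kronecker-sum count, as in [17]. On the line $\gamma=2$,

$$
\det\big(T\otimes I+I\otimes\overline T\big)=\prod_{j,k}(z_j+\bar z_k)
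$$

is a polynomial in $\rho$ of degree at most $4d^2$, where the $z_j$ are the eigenvalues of $T$. It vanishes wherever $\Lambda=0$, and it does not vanish at stable points. This is a contradiction. ∎

## 6 Conclusions

We have determined which patterns of stability and instability can be prescribed on compact sets of phase lags $|\alpha|<\pi/2$ and adaptation rates, for networks with nonnegative synchronous weights. With one rate, the two real parameters enter the characteristic equation through the single complex number $w_1$. This forces a maximum principle. Every pattern compatible with it and with the line $\alpha=0$ already occurs for the distance-dependent rule (2), with suitable directed connectivity.

For the master stability approach, this means that the exact reduction of [5] to two Laplacians cannot in general be continued to adaptive blocks of bounded size. The maximum principle survives, and within model (1) it gives a test that needs no knowledge of the connectivity: an unstable point inside a stable closed curve shows that the links do not all adapt at the same rate.

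The networks constructed here depend on the prescribed sets. They may be very large and have strong plastic feedback, and our approximation argument gives no bound on their size. It remains open how many nodes a given diagram requires, and which diagrams are typical for measured connectivities.
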